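# On the Minimax Sample Complexity of Offline Reinforcement Learning under Besov Dynamic Closure for Small ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Besov dynamic closure requires the Bellman operator to map every ReLU network of size $N$ into a Besov ball of smoothness $\alpha$ in dimension $d$. With $\alpha>d/2$ and $N\ge\epsilon^{-d/\alpha}$, Nguyen-Tang et al. (2022) learn an $\epsilon$-optimal policy from $\tilde O(\epsilon^{-2-2d/\alpha})$ offline samples. We determine how far both requirements can be lowered. For $d\ge4$ and every $N=\epsilon^{-\nu}$, we prove a lower bound $\epsilon^{-\Lambda+o(1)}$ for all learners, and we match it for Hölder-type balls and two actions. When $d/2<\alpha\le d-1$,

$$\Lambda=\frac d\alpha+\max\Big\{2,\ \frac{d(d-3)}{2\alpha}\Big(1-\frac{\nu}{\nu_*}\Big)\Big\},\qquad \nu_*=\frac d\alpha-1-\frac1{(d-1)(\alpha-1)}.$$

So the regression rate survives when closure is assumed only for networks far too small to approximate the value function. For still smaller networks the curse of dimensionality returns: the exponent can approach $d-1$ although $d/\alpha<2$. The threshold $d/2$ is also sharp. Below it, evaluation and learning both need superpolynomially many samples whenever $\nu<d/\alpha-2$.

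## 1 Introduction

Offline reinforcement learning (RL) uses a fixed log of transitions to estimate the value of a given policy (off-policy evaluation, OPE) or to find a good policy (off-policy learning, OPL). Guarantees for deep networks usually assume that the Bellman operator turns networks into smooth functions. Nguyen-Tang et al. (2022) call this *Besov dynamic closure*. Under it and uniform data coverage, they show that fitted Q-iteration (FQI) needs $\tilde O(\epsilon^{-2-2d/\alpha})$ samples. They observe that this misses the regression rate $\epsilon^{-2-d/\alpha}$ and leave lower bounds open.

Their guarantee uses a second resource besides samples. Closure is assumed for one architecture, whose size $N$ must grow at least like $\epsilon^{-d/\alpha}$. Higher accuracy therefore requires a stronger hypothesis about the environment. The hypothesis does not say that $Q^*$ is smooth, because $Q^*$ need not be a network, and the existing analyses stop at accuracy $N^{-\alpha/d}$. This raises the question:

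> *If closure is known only for networks of size $N$, how many samples does accuracy $\epsilon$ cost?*

**Our contributions.** Write $N=\epsilon^{-\nu}$. Table 1 compares our answers with earlier bounds.

- First, we prove a lower bound for every $\nu>0$ and all Besov indices. The hard instances have two actions and constant concentrability. In them, repeated maximization over actions makes $Q^*$ much rougher than the Bellman image of any network.
- Second, we match this bound for Hölder-type balls with a multilevel form of FQI. This gives the minimax exponent for every $d\ge4$, $\alpha>d/2$ and $\nu>0$.
- Third, for $\alpha<d/2$ we show that $N^{-\alpha/(d-2\alpha)}$ is an accuracy barrier for polynomial sample sizes. For OPE its exponent is exact.

**Table 1.** Sample complexity exponents, with the discount factor and concentrability fixed.

| Work | Task | Closure assumed for | Exponent of $1/\epsilon$ | Type |
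|---|---|---|---|---|
| Fan et al. (2020) | OPL | $\nu=d/\alpha$ | $2+d/\alpha$ | upper |
| Nguyen-Tang et al. (2022) | OPE/OPL | $\nu\ge d/\alpha$ | $2+2d/\alpha$ | upper |
| Ji et al. (2022) | OPE | $\nu=d/\alpha$ | $2+d/\alpha$ | upper |
| Theorem 5.1 | OPL | every $\nu>0$ | $\Lambda$ | lower and upper |
| Theorem 5.2(i) | OPE/OPL | $\nu<d/\alpha-2$ | $\infty$ | lower |
| Theorem 5.2(ii) | OPE | $\nu>d/\alpha-2$ | $2+d/\alpha$ | upper |

**Problem scope.** We study the exponent of $1/\epsilon$. We do not optimize the dependence on horizon or coverage, and we make no computational claims. The lower bounds cover all Besov indices $p,q$, and the upper bounds cover $p=\infty$.

**Notations.** We put $D=d-1$. Statements hold for sufficiently small $\epsilon$, and constants never depend on $\epsilon$. The symbols $\lesssim$ and $\asymp$ hide constants, and $\lessapprox$ also hides powers of $\log(1/\epsilon)$. We write $\sigma(f)=\int f\,d\sigma$ and $\|f\|_\mu=\mu(f^2)^{1/2}$.

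## 2 Related Work

**Offline RL with neural function approximation.** The closest works are those in Table 1, which build on the analysis of FQI by Munos and Szepesvári (2008). Each assumes closure for a class large enough to approximate the smoothness ball to the target accuracy. Liu et al. (2022) assume closure for all bounded functions in online RL. Wang et al. (2024) obtain faster OPE rates under completeness of a smooth class. Haußmann et al. (2026) prove matching rates for continuous actions with Bellman-complete classes. We know of no earlier lower bound that measures the cost of assuming closure for a smaller network class.

**Hardness of offline RL.** Foster et al. (2022) show that realizability and concentrability do not suffice for efficient learning. Our last step for OPE uses their idea of a planted set that is undetectable without repeated states. Dong et al. (2020) construct Q-functions much more complicated than the dynamics, without a closure constraint. The term $2+d/\alpha$ in our lower bound is the classical Assouad bound (Tsybakov, 2009).

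**Approximation and multilevel methods.** Fourier representations in the convex hull of a network class go back to Barron (1993), and $d/2$ is the threshold in Bernstein's theorem on absolutely convergent Fourier series. Telgarsky (2016) and Bresler and Nagaraj (2020) use depth to generate high frequencies. Petersen and Voigtlaender (2018) approximate singular surfaces by polynomial patches. Our variance estimate for random hyperplanes is a form of the classical smoothing property of the Radon transform. The algorithm borrows the principle of multilevel Monte Carlo (Heinrich, 2001).

## 3 Preliminaries

We consider a Markov decision process (MDP) with states $x\in[0,1]^d$, actions $a\in\{-1,+1\}$, transition kernel $P$, initial law $\rho$ and fixed discount $\gamma\in(0,1)$. Rewards lie in $[0,1]$ and have mean $r(x,a)$. The Bellman operators are

$$T^*Q=r+\gamma P\Big(\max_aQ(\cdot,a)\Big),\qquad T^\pi Q=r+\gamma P\Big(\sum_a\pi(a|\cdot)Q(\cdot,a)\Big).$$

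Their fixed points are $Q^*$ and $Q^\pi$, and $V^*$ and $V^\pi$ are the corresponding values from $\rho$.

**Offline regime.** The learner receives $n$ independent tuples $(x_i,a_i,r_i,x_i')$. The pair $(x_i,a_i)$ has law $\mu$, the normalized discounted occupancy measure of a behaviour policy. The error is $|\hat V-V^\pi|$ for OPE and $V^*-V^{\hat\pi}$ for OPL.

### 3.1 Deep ReLU networks

We use the architecture of Nguyen-Tang et al. (2022). The class $\mathcal F_N$ consists of the ReLU networks $f:[0,1]^d\to[-1,1]$ with depth $\asymp\log N$, width $\asymp N\log N$ and a budget of $\asymp N$ nonzero parameters. Parameters are bounded by $N^b$ for a fixed $b>0$. Throughout, $N=\lceil\epsilon^{-\nu}\rceil$ with $\nu>0$.

### 3.2 Besov spaces

Let $\Omega(f,t)$ be the largest $L^p$ norm of a difference of $f$ of order $\lfloor\alpha\rfloor+1$ and step at most $t$, taken inside the cube. For $p,q\in[1,\infty]$, set

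$$\|f\|_B=\|f\|_p+\|t^{-\alpha}\Omega(f,t)\|_{L^q(dt/t)}.$$

Let $\bar B$ be the set of continuous $f$ with $\|f\|_B\le1$ and $\|f\|_\infty\le1$. The case $p=\infty$ includes the Hölder spaces.

## 4 Multilevel Fitted Q-Iteration

Here $p=\infty$. The algorithm takes a slack $\delta>0$ and a modulus $\omega$, specified in (A.5). A *polynomial* has degree at most $\lfloor\alpha\rfloor$ unless stated otherwise.

Let $\mathcal W$ be the set of $C^1$ functions $h$ with $\|h\|_\infty\le2$ such that every dyadic cube $I$, of side $\ell$, has a polynomial $\mathsf p_I$ with $|h-\mathsf p_I|\le\omega(\ell)$ on $I$. We take $\mathsf p_I=0$ when $\omega(\ell)\ge2$, so that always $|\mathsf p_I|\le4$ on $I$. Put $\eta_j=\omega(2^{-j})$, and let $h_j$ equal $\mathsf p_I$ on each cube $I$ of side $2^{-j}$.

Suppose $Q(\cdot,\pm1)\in\mathcal W$. Then $Q(x,a)=f(x)+ah(x)$ with $f,h\in\mathcal W$, and $\max_aQ=f+|h|$. Fix a smooth $\chi$ with $\chi(0)=0$ and $\chi(z)=|z|$ for $|z|\ge1$. Define the *levels* $g_j$ by

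$$V_j=f_j+\eta_j\chi(h_j/\eta_j),\qquad g_j=V_j-V_{j-1}.$$

Both $\|V_j-\max_aQ\|_\infty$ and $\|g_j\|_\infty$ are $O(\eta_j)$. We smooth the levels slightly, writing

$$\bar g(x)=\int_{[0,1]^d}g\big((1-\zeta)x+\zeta y\big)\,dy,\qquad\zeta=\epsilon^{6/\min\{\alpha,1\}}.$$

Put $\epsilon_1=\epsilon/\log^2(1/\epsilon)$ and $\mathcal J=\{j\ge1:\eta_j<2,\ \eta_{j-1}>\epsilon_1\}$. For $j\in\mathcal J\cup\{0\}$, let $\mathcal N_j$ be a minimal uniform $\epsilon_1$-net inside

$$\mathcal H_j=\{F:\|F\|_\infty\le C_0\eta_j,\ \|F\|_B\le R_j\},\qquad R_j=\epsilon^\delta\eta_j2^{j\alpha},$$

where $C_0$ is a large constant.

**Algorithm 1.** Split the data into $K=\lceil 2\log(1/\epsilon)/(1-\gamma)\rceil$ equal batches and set $Q_0=0$. For $k=1,\dots,K$:

1. Compute the levels $g_j$ of $Q_{k-1}$.
2. On batch $k$, form the labels $y_{i0}=r_i$ and $y_{ij}=\gamma\bar g_j(x_i')$ for $j\in\mathcal J$.
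3. Minimize $\sum_j\sum_i(F_j(x_i,a_i)-y_{ij})^2$ subject to $F_j(\cdot,\pm1)\in\mathcal N_j$ and $\|\sum_jF_j\|_\infty\le2$. Set $Q_k=\sum_jF_j$.

Return the greedy policy of $Q_K$.

## 5 Main Result

We use the two assumptions of Nguyen-Tang et al. (2022). A state–action law is *admissible* if some possibly nonstationary policy, started from $\rho$, produces it at some time.

**Assumption 5.1 (Uniform concentrability).** Every admissible law is at most $\kappa\mu$, where $\kappa\ge3$ is fixed.

Constant policies show that every action has $\mu$-probability at least $1/\kappa$. So the assumption forces a finite action set (compare Haußmann et al., 2026), which is why our $d$ counts only state coordinates.

**Assumption 5.2 (Besov dynamic closure).** If $Q(\cdot,\pm1)\in\mathcal F_N$, then $(TQ)(\cdot,\pm1)\in\bar B$. Here $T=T^*$ for OPL and $T=T^\pi$ for OPE.

Let $n_{\rm OPL}(\epsilon)$ and $n_{\rm OPE}(\epsilon)$ be the least sample sizes at which some learner has error at most $\epsilon$, with probability at least $2/3$, on every instance satisfying both assumptions. The learner knows the parameters, $\rho$ and the target policy. It need not use networks.

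The answer involves a profile $\phi=\phi_\nu$. Informally, $Q^*$ can oscillate with amplitude $\epsilon^{\phi(u)}$ at spatial scale $\epsilon^u$. For $d\ge4$ and $\alpha>d/2$, put

$$\theta=\alpha-D,\qquad\tau=1-\frac{\alpha}{D(\alpha-1)},\qquad\beta=\tau-\theta.$$

Let $u_*=\nu/\beta$ if $\beta>0$, and $u_*=\infty$ otherwise. For $0\le u\le u_*$ set $\phi(u)=\alpha u$. For $u>u_*$ set

$$\phi(u)=\phi(u_0)+\frac{2\alpha u+\nu-d\,u_0}{D},\qquad u_0=\nu+\theta u_1,\qquad u_1=\begin{cases}u_*,&\theta\le0,\\ u,&\theta>0.\end{cases}\tag{1}$$

Lemma A.1 shows that this recursion terminates and defines an increasing concave function.

**Theorem 5.1.** Let $d\ge4$, $\alpha>d/2$ and $\nu>0$, and put

$$\Lambda=\max\{2+d/\alpha,\ d\,\phi^{-1}(1)\}.$$

(i) For all $p,q\in[1,\infty]$, we have $n_{\rm OPL}(\epsilon)\ge\epsilon^{-\Lambda+o(1)}$, even if $\mu$ is known.

(ii) For $p=\infty$, we have $n_{\rm OPL}(\epsilon)=\epsilon^{-\Lambda+o(1)}$. The exponent of Algorithm 1 tends to $\Lambda$ as $\delta\to0$.

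When $\theta\le0$, the profile has slope $2\alpha/D$ beyond $u_*$. Solving $\phi(u)=1$ then gives a closed form.

**Proposition 5.1 (Simplified version of Theorem 5.1).** If $d/2<\alpha\le d-1$, then

$$\Lambda=\frac d\alpha+\max\Big\{2,\ \frac{d(d-3)}{2\alpha}\Big(1-\frac\nu{\nu_*}\Big)\Big\},\qquad\nu_*=\frac\beta\alpha.$$

**Example 5.1.** Take $d=10$, $\alpha=6$ and $p=\infty$. Nguyen-Tang et al. obtain the exponent $16/3$ with $\nu\ge5/3$. The minimax exponent is $11/3$ exactly when $\nu\ge667/1575\approx0.42$. Their exponent is achievable exactly when $\nu\ge377/1575\approx0.24$. As $\nu\to0$, the minimax exponent rises to $15/2$.

**Theorem 5.2.** Let $d\ge1$, $\alpha>0$ and $\nu>0$.

(i) If $\nu<d/\alpha-2$, then for all $p,q$, both $n_{\rm OPE}(\epsilon)$ and $n_{\rm OPL}(\epsilon)$ grow faster than every power of $1/\epsilon$.

(ii) If $\nu>d/\alpha-2$ and $p=\infty$, then $n_{\rm OPE}(\epsilon)\le\epsilon^{-2-d/\alpha-o(1)}$.

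Nguyen-Tang et al. impose $\alpha>d/2$ to control a Rademacher complexity. Our theorems give this threshold a meaning that does not depend on any algorithm. Above it, closure for any polynomial network size gives polynomial sample complexity, and below it this fails. The theorems also separate the two tasks. For $p=\infty$ and $\alpha>d/2$, the OPE exponent is always below $4$, while the OPL exponent can approach $d-1$.

**On the role of deep ReLU networks.** The lower bounds use only the covering numbers of $\mathcal F_N$. So no bounded class of the same metric entropy yields a better exponent. They also apply, for every $\nu>0$, to any *fixed* architecture with bounded weights. Closure for such an architecture leaves an OPL sample complexity of at least $\epsilon^{-d(d-1)/(2\alpha)+o(1)}$ when $d\ge4$ and $d/2<\alpha\le d-1$.

## 6 Technical Review

Because $P$ is linear, closure extends from $\mathcal F_N$ to its convex hull. A bounded function with $m$ polynomial pieces lies, approximately, in about $1+\sqrt{m/N}$ times this hull. This square root explains the threshold $d/2$ and suffices for evaluation.

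Learning introduces $|h|$, which has a kink along the decision boundary. There are two ways to place the kink in the hull. We can cover it by small cubes and pay the square root of their number. Or we can let networks describe patches of the boundary and pay linearly in the number of patches. The first is cheaper where $h$ is flat and the second where $h$ is steep. Recursion (1) balances the two costs.

For the lower bound we build a random multiscale boundary on which neither method can be improved. A finite difference across this boundary detects $|h|$ but nearly annihilates every network. Transitions can then vary rapidly in the direction of this signed measure without violating closure. This creates a rougher value function elsewhere, hence a rougher boundary, and the construction repeats.

Finally, the rough levels of the value function have small amplitude, so their labels have small variance. Fitting the levels separately is what makes $\Lambda$ a maximum of two exponents.

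## 7 Conclusion and Discussion

We determined the trade-off between sample size and the size of the class for which Besov dynamic closure is assumed. The regression rate is optimal on a much wider range than was known, and it fails by a polynomial factor outside that range.

**Other Besov indices and more actions.** Our matching upper bound needs $p=\infty$ and two actions. Spatially inhomogeneous functions may have rougher decision boundaries, so the exponent could be larger for $p<\infty$.

**The rough regime.** We have not determined the exact OPE exponent or the behaviour at $\nu=d/\alpha-2$. The OPL exponent for $\alpha\le d/2$ and $\nu\ge d/\alpha-2$ also remains open in general.

## A Proof of Theorem 5.1

Step 1 records the properties of the profile. Steps 2–4 prove the lower bound, and Steps 5–6 prove the upper bound.

### Step 1: The profile

For $u\le u_*$, put $u_0=\tau u$ and $u_1=u$. For all $u$, define the flat and steep costs

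$$\mathsf F(u)=\tfrac12\big[d\,u_0+D(\phi(u)-\phi(u_0))-\nu\big],$$

$$\mathsf S(u,v)=u_0+Dv+\tfrac D2(\phi(u)-\phi(v))-\nu.$$

**Lemma A.1.**

(a) The function $\phi$ is continuous, concave and piecewise linear, with slopes in $[\alpha_0,\alpha]$ for some $\alpha_0>d/D$. Also $\phi_{c\nu}(cu)=c\phi_\nu(u)$ for $c>0$.

(b) For $u>0$ we have $0<u_0<u_1\le u$ and

$$\mathsf F(u)\le\alpha u,\qquad\mathsf S(u,u_1)\le\alpha u,\qquad\tfrac D2(\phi(u)-\phi(u_1))=\alpha(u-u_1).$$

(c) For $u\ge u_*$ we have $\mathsf F(u)=\alpha u$, and $\mathsf S(u,v)\ge\alpha u$ for all $v\in[0,u]$.

*Proof.* Since $\alpha>2$ and $D\ge3$, we have $0<\tau<1$. For $u\le u_*$, the identity $D(\alpha-1)(1-\tau)=\alpha$ gives

$$2(\mathsf F(u)-\alpha u)=\mathsf S(u,u)-\alpha u=\beta u-\nu\le0.$$

At $u_*$ this is an equality, and the two definitions of $(u_0,u_1)$ agree. So (1) joins the linear part continuously. For $u\ge u_*$ we have $u_0\le\tau u$, so the recursion terminates.

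If $\theta\le0$, then $u_0=\tau u_*$ beyond $u_*$, and the slope there is $\alpha_0=2\alpha/D\in(d/D,2]$.

If $\theta>0$ and $\beta>0$, then $\theta<1$. The successive slopes are the iterates of $s\mapsto\theta s+(2\alpha-d\theta)/D$, starting from $\alpha$. The fixed point of this map is $\alpha_0=1+\alpha/(D(1-\theta))>2$. It is below $\alpha$ because $\beta>0$, so the slopes decrease to it.

If $\beta\le0$, take $\alpha_0=\alpha$. The scaling identity follows from the definition, which proves (a).

The last identity in (b) holds because either $u_1=u$ or the slope on $[u_1,u]$ is $2\alpha/D$. For $u\ge u_*$, it combines with (1) to give $\mathsf F(u)=\mathsf S(u,u_1)=\alpha u$. Finally, $\partial_v\mathsf S=D(1-\phi'(v)/2)$ is negative before $u_1$ and nonnegative on $(u_1,u)$. ∎

### Step 2: A family of hard MDPs

Let $\mathcal V=\{\max(f,f'):f,f'\in\mathcal F_N\}$ and $\|\sigma\|_{\mathcal V}=\sup_{v\in\mathcal V}|\sigma(v)|$. A *contrast* is a signed measure with total mass zero and $|\sigma|(1)\le1$.

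A *system* in an open cube $U$ is a family, indexed by $\epsilon$, of smooth functions $h,w_0,w_1,\dots$ supported in $U$ and contrasts $\sigma_1,\sigma_2,\dots$ on $U$. Their number is bounded, and we require

$$h=w_0+\sum_{i\ge1}w_i\,\sigma_i(|h|),\tag{A.1}$$

$$\|w_0\|_\infty+\|w_0\|_B+\sum_{i\ge1}\big(\|w_i\|_\infty+\|w_i\|_B\|\sigma_i\|_{\mathcal V}\big)=o(1).\tag{A.2}$$

Systems in disjoint cubes can be added.

Given a system and a probability measure $\rho_1$, put $\rho=(\rho_1+\rho_2)/2$. Here $\rho_2$ is the normalization of $\sum_{i\ge1}\|w_i\|_\infty|\sigma_i|$, or $\rho_1$ if this sum is zero. Consider the MDP with initial law $\rho$, uniform behaviour policy, Bernoulli rewards independent of the next state, and

$$r(x,a)=\frac{1-\gamma}2+aw_0(x),\qquad P(\cdot|x,a)=\rho+\frac a\gamma\sum_{i\ge1}w_i(x)\sigma_i.$$

**Lemma A.2.** This MDP satisfies Assumption 5.1. It satisfies Assumption 5.2 for $T^*$, and for $T^\pi$ with $\pi\equiv+1$. Moreover $Q^*(x,a)=c+ah(x)$ for a constant $c$.

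*Proof.* By (A.2), $|P(\cdot|x,a)-\rho|\le o(1)\rho$, so $P$ is a Markov kernel, and $0\le r\le1-\gamma$. Under uniform actions the next state has law $\rho$, so $\mu=\rho\otimes\mathrm{Unif}$. Every admissible law is therefore at most $(2+o(1))\mu$.

The Bellman image of a pair of networks has the form

$$\frac{1-\gamma}2+\gamma\rho(v)+a\Big(w_0+\sum_{i\ge1}w_i\sigma_i(v)\Big),\qquad v\in\mathcal V.$$

Its Besov norm and its uniform norm are at most $(1+\gamma)/2+o(1)$.

By (A.1), $c+ah$ is fixed by $T^*$ when $c=\frac12+\frac{\gamma}{1-\gamma}\rho(|h|)$. ∎

Let $\psi(u)$ be the infimum of all $E$ such that every open cube carries a system and a contrast $\sigma$ with

$$\sigma(|h|)\ge\epsilon^E,\qquad\|\sigma\|_{\mathcal V}\le\epsilon^{\alpha u}.\tag{A.3}$$

The function $\psi$ is nondecreasing, and $\psi(u)\le\alpha u$. For the latter, let $h=w_0$ be $\epsilon^\delta$ times a fixed bump that equals $1$ at $x$ and $0$ at $x'$. Take $\sigma=\frac12\epsilon^{\alpha u}(\delta_x-\delta_{x'})$, and let the exponent $\delta$ tend to zero.

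A smooth function $g$ has *type* $(E,u)$ if $|\partial^kg|\le C_k\epsilon^{E-|k|u}$ for all multi-indices $k$. Then $\Omega(g,t)\lesssim\epsilon^E\min\{1,t\epsilon^{-u}\}^{\lfloor\alpha\rfloor+1}$, so $\|g\|_B\lesssim\epsilon^{E-\alpha u}$ for all $p,q$.

**Lemma A.3 (Planting).** Let $U'$ be a closed cube inside an open cube $U$. Let $g_1,\dots,g_J$ be a bounded number of functions supported in $U'$, of types $(E_i,v_i)$ with $E_i>\psi(v_i)$. Then $U$ carries a system with $h=\sum_ig_i$ on $U'$. Its contrasts live outside $U'$. For given types, the $g_i$ enter the MDP only through weights $w_i$ that are fixed multiples of them.

*Proof.* Choose $E_i'\in(\psi(v_i),E_i)$. In disjoint cubes inside $U\setminus U'$, take systems $h^{(i)}$ and contrasts $\sigma_i$ satisfying (A.3) for $(E_i',v_i)$. Add these systems and adjoin the pairs $(w_i,\sigma_i)$, where $w_i=g_i/\sigma_i(|h^{(i)}|)$. Then $h=\sum_i(h^{(i)}+g_i)$ solves (A.1). Each new pair contributes $O(\epsilon^{E_i-E_i'})$ to (A.2). ∎

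### Step 3: A decision boundary that networks cannot detect

**Lemma A.4.** Let $\nu'=\nu+2\Delta$ with $\Delta>0$, and let $\varphi=\phi_{\nu'}$. Compute $u_*$, $u_0$, $\mathsf F$ and $\mathsf S$ with $\nu'$. If $u\ge u_*$ and $\psi\le\varphi$ on $[0,u]$, then

$$\psi\big(u+\Delta/(2\alpha)\big)\le\varphi(u).$$

*Proof.* Fix $0<\delta\le\Delta/D$ and points $u_0=v_0<\dots<v_J=u$ with gaps at most $\delta$. Put

$$\ell_i=\epsilon^{v_i},\qquad\eta=\epsilon^{\varphi(u)+2\delta},\qquad\lambda_i=\epsilon^{\varphi(v_i)+\delta}/\eta.$$

Thus $\lambda_0\ge\dots\ge\lambda_J=\epsilon^{-\delta}$.

*The boundary.* Given $U$, fix a closed cube $U'\subset U$. Place $\asymp\ell_0^{-d}$ cubical cells of side $\ell_0$ in $U'$, with disjoint doubles. In each cell write $x=(y,z)$ with $y\in\mathbb R^D$, and rescale $z$ to range over $|z|\le(d(J+1)+1)\lambda_0$.

The $D$-dimensional base of a cell is a patch of level $0$. Inside each patch of level $i-1$, place a regular array of $\asymp(\ell_{i-1}/\ell_i)^D$ patches of side $\ell_i$, again with disjoint doubles. The total number of patches of level $i$ is

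$$M_i\asymp\epsilon^{-u_0-Dv_i}.$$

Patches of level $J$ are *leaves*. They fill a constant fraction of every patch.

Give each patch $I$ an independent random affine function $A_I$ of its local coordinates in $[0,1]^D$. Its $d$ coefficients are independent, with a fixed $C^\infty$ density supported in $[-1,1]$. For $y$ in a leaf, with ancestors $I_0\supset\dots\supset I_J$, put

$$Z(y)=\sum_{i=0}^J\lambda_iA_{I_i}(y).$$

After smooth cutoff to the doubled patches and cells, the level-$i$ terms of $\eta Z$ form a function of type $(\varphi(v_i)+\delta,v_i)$. The terms $\eta z$ form one of type $(\varphi(v_0)+\delta,v_0)$. So for every realization, Lemma A.3 gives a system with

$$h(y,z)=\eta\,(z-Z(y))\quad\text{above the leaves}.$$

*The contrast.* For a large constant $k$, define

$$\mathsf Lf(y,z)=4^{-k}\sum_{|j|\le k}(-1)^{j+1}\binom{2k}{k+j}f(y,z+j).$$

Let $\sigma(f)$ be the average of $\mathsf Lf(y,Z(y))$ over all $y$ in all leaves. This is a contrast. The second difference of $j\mapsto|j|$ equals $2$ at the origin and vanishes elsewhere, so

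$$\sigma(|h|)=2\cdot4^{-k}\binom{2k-2}{k-1}\eta\ge\epsilon^{\varphi(u)+3\delta}.$$

*Two moments.* Fix $f$ with $|f|\le1$, and extend its restriction to each cell by zero in $z$. For a patch $I$ of level $i$, let $Y_I$ be the average of $\mathsf Lf(y,Z(y))$ over the leaves in $I$. Condition on all coefficients except those of $A_I$.

The operator $\mathsf L$ is self-adjoint in $z$, and $\|\mathsf Lg\|_1\le\|\partial_z^{2k}g\|_1$. Moving $\mathsf L$ onto the density of $Z(y)$ gives $|\mathbb EY_I|\lesssim\lambda_i^{-2k}$.

Now let $y,y'$ have maximum-norm distance $s>0$ in the local coordinates of $I$. Condition further, leaving random only the constant coefficient of $A_I$ and the coefficient of a coordinate that attains $s$. The affine map from these two coefficients to $(Z(y),Z(y'))$ has an inverse matrix with entries at most $1/(\lambda_is)$ in absolute value. Moving one copy of $\mathsf L$ onto the joint density gives

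$$\big|\mathbb E\,\mathsf Lf(y,Z(y))\,\mathsf Lf(y',Z(y'))\big|\lesssim\min\{1,(\lambda_is)^{-2k}\}.$$

For $2k>D$, integrating over $y,y'$ gives $\mathbb EY_I^2\lesssim\lambda_i^{-D}$.

*Exponential moments.* Put $t=\epsilon^{-\alpha u-\nu-\Delta}$, $X_I=tY_I/M_i$ and $s_i=t^2M_i^{-2}\lambda_i^{-D}$. Each $X_I$ is the sum of the variables of its children, and $t\sigma(f)$ is the sum over level $0$. Lemma A.1(c) gives

$$\begin{aligned}
s_i&\asymp\epsilon^{2(\mathsf S(u,v_i)-\alpha u)+2\Delta+D\delta}\le\epsilon^{2\Delta},\\
t/M_J&\asymp\epsilon^{\mathsf S(u,u)-\alpha u+\Delta}\le1,\\
M_0s_0&\asymp\epsilon^{2(\mathsf F(u)-\alpha u)-\nu+D\delta}=\epsilon^{-\nu+D\delta}.
\end{aligned}$$

Choose a constant $\iota\in(0,1/2]$ with $M_0s_0^{1-\iota}\le N$. Choose $k$ so large that $t\epsilon^{2k\delta}\le\min_is_i$. Then, conditionally on the coefficients of the strict ancestors of $I$, both $|\mathbb EX_I|$ and $\mathbb EX_I^2$ are $O(s_i)$. We claim that, under the same conditioning,

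$$\mathbb E\exp(cX_I)\le1+C_c\,s_i^{1-\iota}\quad\text{for every real constant }c.\tag{A.4}$$

We argue upward from the leaves. First, $\mathbb E\exp(c|X_I|)=O(1)$ for every constant $c$. For a leaf this holds because $|X_I|\le t/M_J$. Any other patch has at most $\epsilon^{-D\delta}\le\epsilon^{-\Delta}$ children, and they are independent once $A_I$ is also fixed. The induction hypothesis bounds $\mathbb E\exp(\pm cX_I)$ by $(1+C\epsilon^\Delta)^{\epsilon^{-\Delta}}=O(1)$.

Next, Hölder's inequality gives

$$\mathbb E\big[X_I^2e^{|cX_I|}\big]\le(\mathbb EX_I^2)^{1-\iota}\big(\mathbb E[X_I^2e^{|cX_I|/\iota}]\big)^\iota\lesssim s_i^{1-\iota}.$$

Together with $e^x\le1+x+x^2e^{|x|}$, this proves (A.4).

*Conclusion.* The cells are independent, so $\mathbb E\exp(\pm t\sigma(f))\le e^{CN}$. By Lemma C.1, $\mathcal V$ has a uniform $1/t$-net of logarithmic size $O(N\log^2N)$. A union bound yields a realization with

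$$\|\sigma\|_{\mathcal V}\lesssim t^{-1}N\log^2N=o(\epsilon^{\alpha u+\Delta/2}).$$

Thus $\psi(u+\Delta/(2\alpha))\le\varphi(u)+3\delta$, and $\delta$ was arbitrarily small. ∎

We have $\psi\le\varphi$ on $[0,u_*]$ because $\psi(u)\le\alpha u$. By monotonicity, each application of Lemma A.4 extends this inequality by $\Delta/(2\alpha)$. So it holds everywhere, and each fixed $u$ needs a number of applications that does not depend on $\epsilon$. Letting $\nu'\downarrow\nu$ gives $\psi\le\phi_\nu$.

### Step 4: From roughness to samples

Let $u>0$ and $\psi(u)<E<1$. Take $m\asymp\epsilon^{-du}$ disjointly supported bumps $b_j$ of width $\epsilon^u$, with $b_j(x_j)=1$. For $\xi\in\{\pm1\}^m$, use Lemma A.3 to plant

$$g_\xi=\epsilon^E\sum_j\xi_jb_j,$$

and let $\rho_1$ be uniform on the points $x_j$. Neither $\rho$ nor $\mu$ depends on $\xi$. The sign $\xi_j$ affects only samples that start at $x_j$, so flipping it changes the law of the data by at most $n/m$ in total variation.

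For a second family, let $\alpha u<E<1$ and use the system $h=w_0=g_\xi$ with the same $\rho_1$. Now flipping one sign gives Kullback–Leibler divergence $O(n\epsilon^{2E}/m)$.

Suppose $n=o(m)$ in the first family, or $n=o(m\epsilon^{-2E})$ in the second. Then neighbouring sign vectors give data laws at total variation distance $o(1)$. For uniform $\xi$, the error fraction

$$\Theta=\frac1m\sum_j\hat\pi(-\xi_j|x_j)$$

therefore has mean at least $1/2-o(1)$. Hence $\Theta\ge1/8$ with probability at least $3/7-o(1)>1/3$. By Lemma A.2, the loss in the first step alone gives $V^*-V^{\hat\pi}\ge\epsilon^E\Theta$, which then exceeds $\epsilon$.

Let $u\uparrow\phi^{-1}(1)$ in the first family. Let $u\uparrow1/\alpha$ and $E\uparrow1$ in the second. This proves part (i).

### Step 5: Placing the levels in the convex hull of the networks

From now on $p=\infty$. Fix a small $\delta>0$ and put

$$\varphi=\phi_{\nu-8\delta},\qquad\omega(\epsilon^u)=\epsilon^{\varphi(u)-2\delta},\qquad M=\lceil\epsilon^{-\nu+4\delta}\rceil.\tag{A.5}$$

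The quantities of Step 1 are now computed with $\nu-8\delta$. By Lemma A.1(a),

$$(L/\ell)^{\alpha_0}\le\omega(L)/\omega(\ell)\le(L/\ell)^\alpha\qquad(\ell\le L).\tag{A.6}$$

Write $G(\ell)=\omega(\ell)/\ell$. For $h\in\mathcal W$ and a dyadic cube $I$ of side $\ell$,

$$|\nabla(h-\mathsf p_I)|\lesssim G(\ell)\quad\text{on }I.\tag{A.7}$$

To see this, telescope along the dyadic cubes shrinking to a point and apply Markov's polynomial inequality to each difference. The series converges geometrically because $\alpha_0>1$.

Fix a large constant $c_0$. An *atom* is a function on $[0,1)^d$ of the form

$$\mathbf 1_U(x)\cos\big(\vartheta\cdot\lfloor x/t\rfloor+\mathsf q(x)\big).$$

Here $t\ge\epsilon^{c_0}$ is dyadic and $\vartheta\in[0,2\pi]^d$. The polynomial $\mathsf q$ has degree at most $\lfloor\alpha\rfloor+1$ and coefficients bounded by $\epsilon^{-c_0}$. The *block* $U$ is either a dyadic cube of side at least $t$ or a union of lexicographically consecutive cubes of the $t$-grid.

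Let $\mathcal G$ be the set of sums of at most $M$ signed atoms with disjoint blocks. Lemma C.4 shows that closure extends approximately to $\operatorname{conv}\mathcal G$.

**Lemma A.5.** For $j\in\mathcal J$, the level $g_j$ is uniformly within $\epsilon^2$ of $\frac12R_j\operatorname{conv}\mathcal G$.

*Proof.* Write $\ell=2^{-j}=\epsilon^u$ and $\eta=\eta_j$. Round $\epsilon^{u_0}$ and $\epsilon^{u_1}$ up to dyadic numbers $L_0\ge L_1\ge\ell$. Call a dyadic cube $I$ *active* if

$$\inf_I|h|\le2^{\alpha+1}\eta\quad\text{and}\quad\operatorname{osc}_Ih>\eta.$$

Its *slope* is $\operatorname{osc}_Ih$ divided by its side. Any cube containing an active cube is active.

*(a) Counting active cubes.* We claim that, for a large constant $C_1$, a dyadic cube $I'$ of side $L$ contains $\lessapprox(L/t)^D$ active cubes of side $t$ and slope at least $C_1G(L)$.

Oscillations lie in $(\eta,4]$, so it suffices to count cubes $I$ with slope in one dyadic range $(s,2s]$. On such a cube, $|h|\lesssim st$ and $\sup_I|\nabla h|\gtrsim s$. By (A.7) and Markov's inequality, some coordinate $i$ has $|\partial_i\mathsf p_{I'}|\ge cs$ on a constant fraction of $I$. This portion of $I$ lies in

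$$E_i=\{x\in I':|\partial_i\mathsf p_{I'}(x)|\ge cs,\ |h(x)|\le Cst\}.$$

On a line in direction $i$, the first condition defines boundedly many intervals. For large $C_1$, (A.7) shows that $h$ is monotone on each of them, with $|\partial_ih|\ge cs/2$. So the line meets $E_i$ in length $O(t)$, and $|E_i|\lesssim tL^D$. Dividing by $t^d$ proves the claim.

*(b) An adaptive partition.* Call the dyadic cubes of side $L_1$ *patches*. A patch is *steep* if it is active with slope at least $C_1G(L_0)$, and *flat* otherwise. By (a), the number of steep patches is

$$n_1\lessapprox L_0^{-1}L_1^{-D}.$$

On a steep patch $I'$ set $(\mathsf p,L)=(\mathsf p_{I'},L_1)$. On a flat patch set $(\mathsf p,L)=(0,L_0)$. On every active patch,

$$|\nabla(h-\mathsf p)|\lesssim G(L).\tag{A.8}$$

For steep patches this is (A.7). On an active flat patch, $\operatorname{osc}\mathsf p_{I'}\lesssim L_1G(L_0)$, so Markov's inequality and (A.7) give (A.8).

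Starting from the $\ell$-grid, subdivide a cube as long as it is active and its side exceeds $\eta/G(L)$. Call the final cubes *pieces*.

To count them, consider a subdivided cube of side $t$. If its slope is below $C_1G(\ell)$, then activity gives $t\gtrsim\ell$. There are $O((L/\ell)^d)$ such cubes in each $L$-cube.

Otherwise, let $L'\in[\ell,L]$ be the largest dyadic number for which the slope is at least $C_1G(L')$. Then $t\gtrsim\eta/G(L')$. This follows from the stopping rule if $L'=L$, and from activity and (A.6) if $L'<L$. By (a), the number of such cubes in each $L$-cube is

$$\lessapprox(L/L')^d(\omega(L')/\eta)^D\le(\omega(L)/\eta)^D,$$

where we used (A.6) and $D\alpha_0>d$. The same inequality with $L'=\ell$ covers the first case and the initial grid.

Let $m_0$ be the total number of pieces in flat patches, and let $m_1$ be the largest number in one steep patch. We have shown that

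$$m_0\lessapprox L_0^{-d}(\omega(L_0)/\eta)^D,\qquad m_1\lessapprox(\omega(L_1)/\eta)^D.$$

*(c) A Fourier expansion on each piece.* Let $y\in[0,1]^d$ be the local coordinate of a piece $I$. There are three cases.

- If $\inf_I|h|>2^{\alpha+1}\eta$, then $g_j/\eta$ is a bounded polynomial in $y$.
- If $I$ is inactive for the other reason, then $h_j/\eta$ and $h_{j-1}/\eta$ are bounded polynomials. So $g_j/\eta$ is a smooth function of $y$ with bounded derivatives.
- If $I$ is active, then by (A.8), $h-\mathsf p$ is within $O(\eta)$ of a constant $c_I$ on $I$.

In the last case $g_j/\eta=\Gamma_I(y,\mathsf p(x))$, where

$$\Gamma_I(y,z)=\mathsf q_0(y)+\chi\Big(\frac{z+c_I}\eta+\mathsf q_1(y)\Big)-\varsigma\,\chi\Big(\frac{z+c_I}{\varsigma\eta}+\mathsf q_2(y)\Big).$$

Here $\varsigma=\eta_{j-1}/\eta\in[1,2^\alpha]$, and the polynomials $\mathsf q_i$ have bounded coefficients. In the first two cases we use the same notation, with $\Gamma_I$ independent of $z$.

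For bounded $y$, the derivative $\partial_z\Gamma_I$ vanishes outside a $z$-interval of length $O(\eta)$. So every fixed $y$-derivative of $\Gamma_I$ is bounded, and its first two $z$-derivatives have $L^1(dz)$ norms $O(1)$ and $O(1/\eta)$.

Multiply by a fixed cutoff equal to $1$ on $[0,1]^d\times[-4,4]$, and expand in a Fourier series on $[-\pi,\pi]^d\times[-2\pi,2\pi]$. Integration by parts bounds the coefficient of $\exp(\mathrm i(k\cdot y+lz/2))$, uniformly in $I$, by

$$b_{kl}=C(1+|k|)^{-d-1}\min\{(1+|l|)^{-1},\ \eta^{-1}(1+|l|)^{-2}\}.$$

We have $\sum b_{kl}\lessapprox1$. Discarding the terms with $|k|+|l|>\epsilon^{-3}$ changes $g_j$ by at most $\epsilon^2$.

*(d) Assembling atoms.* Fix $k$, $l$ and one of the $O(\log(1/\epsilon))$ possible sides $t$ of a piece. The corresponding part of $g_j/\eta$ is the real part of

$$\sum_Ia_I\mathbf 1_I(x)\exp\big(\mathrm i(k\cdot x/t+l\,\mathsf p(x)/2)\big),\qquad|a_I|\le b_{kl}.$$

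For any $m$ of these pieces lying in a block $U$, the discrete Fourier transform on the $t$-grid gives

$$\sum_Ia_I\mathbf 1_I(x)=\mathbf 1_U(x)\sum_\vartheta\hat a(\vartheta)e^{\mathrm i\vartheta\cdot\lfloor x/t\rfloor},\qquad\sum_\vartheta|\hat a(\vartheta)|\le b_{kl}\sqrt m.$$

The bound is Cauchy–Schwarz followed by Parseval. If these pieces share the polynomial $\mathsf p$, their contribution is thus $b_{kl}\sqrt m$ times a mixture of signed atoms. A sum of such mixtures over at most $M$ disjoint blocks lies in $\operatorname{conv}\mathcal G$, as we see by drawing one atom independently in each block.

Divide the pieces of the flat patches into at most $M$ lexicographic blocks, each with at most $\lceil m_0/M\rceil$ of them. Separately, use the steep patches as blocks, $M$ at a time. Summing over $k,l,t$ places the truncated $g_j$ in $\eta W\operatorname{conv}\mathcal G$, where

$$\begin{aligned}
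W&\lessapprox1+\sqrt{m_0/M}+\sqrt{m_1}+n_1\sqrt{m_1}/M\\
&\lessapprox1+\epsilon^{2\delta-\mathsf F(u)}+\epsilon^{-\alpha(u-u_1)}+\epsilon^{4\delta-\mathsf S(u,u_1)}.
\end{aligned}$$

Each term is $O(\epsilon^{2\delta-\alpha u})$. For the first, use $\epsilon^{\alpha u-2\delta}\le\eta<2$. For the second and fourth, use Lemma A.1(b). For the third, either $u_1=u$, or $u_1=u_*$ and $\alpha u_*\ge2\delta$ because $\delta$ is small. Hence $\eta W\le R_j/2$. ∎

### Step 6: Analysis of Algorithm 1

*The iterates stay in $\mathcal W$.* By Lemma C.2, a member of $\mathcal H_j$ has polynomial approximation error at most

$$C\eta_j\min\{1,\epsilon^\delta(2^j\ell)^\alpha\}$$

on a cube of side $\ell$. For $\ell\le2^{-j}$, (A.6) bounds this by $C\epsilon^\delta\omega(\ell)$. For $\ell>2^{-j}$, the inequality $\min\{1,z^\alpha\}\le z$ and (A.6) bound it by $C\epsilon^{\delta/\alpha}\omega(\ell)$. The sum over the $O(\log(1/\epsilon))$ levels is therefore at most $\omega(\ell)$. The iterates are $C^1$ because $\alpha>2$, and they are bounded by $2$ by construction.

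*The regressions are nearly well specified.* Fix an iteration and condition on the earlier batches. Put $F_0^*=r$ and $F_j^*=\gamma P\bar g_j$. Closure at $Q\equiv0$ gives $r\in\mathcal H_0$. Lemmas A.5 and C.4 place every other $F_j^*$ within $2\epsilon^2$ of $\mathcal H_j$. So each $F_j^*$ is within $2\epsilon_1$ of $\mathcal N_j$, for each action.

The levels telescope, and $\max_aQ_{k-1}$ is $O(\epsilon^{-2\delta})$-Lipschitz by (A.7). Therefore

$$\Big\|\sum_jF_j^*-T^*Q_{k-1}\Big\|_\infty\lesssim\epsilon_1.$$

Closure at $Q\equiv1$ gives $r\le1-\gamma$, so $\|T^*Q_{k-1}\|_\infty\le1+\gamma<2$. Hence the net points nearest to the $F_j^*$ form a feasible tuple.

*The statistical error.* The excess squared loss of $F_j$ over $F_j^*$ has mean $\|F_j-F_j^*\|_\mu^2$. Its magnitude is $O(\eta_j^2)$, and its variance is at most $O(\eta_j^2)$ times its mean. Apply Bernstein's inequality and a union bound. With probability at least $1-\epsilon$, every empirical excess loss differs from its mean by at most half the mean plus

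$$C\eta_j^2\big(\log|\mathcal N_j|+\log(1/\epsilon)\big)K/n.$$

Lemma C.2 gives $\log|\mathcal N_j|\lesssim(\eta_j2^{j\alpha}/\epsilon_1)^{d/\alpha}$. So all these terms are at most $\epsilon_1^2$ for some

$$n\lessapprox\max_j(\eta_j/\epsilon)^{2+d/\alpha}2^{jd}.\tag{A.9}$$

Comparing the minimizer with the feasible tuple gives $\sum_j\|F_j-F_j^*\|_\mu^2\lesssim\epsilon_1^2\log(1/\epsilon)$. By Cauchy–Schwarz,

$$\|Q_k-T^*Q_{k-1}\|_\mu\lesssim\epsilon_1\log(1/\epsilon)=o(\epsilon).$$

By Lemma C.3, the final error is $o(\epsilon)$ with probability at least $1-K\epsilon$.

*The exponent.* With $2^{-j}=\epsilon^u$, the exponent in (A.9) is

$$(2+d/\alpha)(1+2\delta-\varphi(u))+d\,u,\qquad0\le u\le\varphi^{-1}(1+3\delta).$$

This is convex in $u$, so it is largest at an endpoint. It is therefore at most

$$\max\{(2+d/\alpha)(1+2\delta),\ d\,\varphi^{-1}(1+3\delta)\}.$$

By Lemma A.1(a), this tends to $\Lambda$ as $\delta\to0$. This proves part (ii). ∎

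## B Proof of Theorem 5.2

### Step 1: Unbounded roughness at a fixed amplitude

Restrict the definition of $\psi$ to systems with $h\ge0$. This can only increase $\psi$. The bound $\psi(u)\le\alpha u$ still holds, and Lemma A.3 preserves the restriction when the planted functions are nonnegative.

Let $u>0$ and $E>\psi(u)$. Take $m\asymp\epsilon^{-du}$ pairs of disjoint nonnegative bumps $b_{j,\pm}$ of width $\epsilon^u$, equal to $1$ at points $x_{j,\pm}$. For $\xi\in\{\pm1\}^m$, plant $\epsilon^E\sum_jb_{j,\xi_j}$ and put

$$\sigma_\xi=\frac1{2m}\sum_j\xi_j(\delta_{x_{j,+}}-\delta_{x_{j,-}}).$$

Then $\sigma_\xi(|h|)=\epsilon^E/2$. By Hoeffding's inequality and Lemma C.1, some $\xi$ has $\|\sigma_\xi\|_{\mathcal V}\lessapprox\sqrt{N/m}$. Hence

$$\psi(u')\le\psi(u)\quad\text{whenever}\quad u'<\frac{du-\nu}{2\alpha}.$$

Suppose $\nu<d/\alpha-2$. The map $u\mapsto(du-\nu)/(2\alpha)$ then has slope above $1$ and fixed point $\nu/(d-2\alpha)<1/\alpha$. Iterating from a point between these two values shows that $\sup_u\psi(u)<1$. So the first family of Step 4 in Appendix A is available for arbitrarily large $u$. This proves (i) for OPL.

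### Step 2: Hardness of evaluation

Take $\pi\equiv+1$, any $u>0$, and constants with $\sup\psi<E<E+\delta<1$. Use the construction above with uniform $\xi$. In a further disjoint cube, take a fixed bump $b_0$ with $b_0(x_0)=1$. Adjoin the pair $(\epsilon^\delta b_0,\ s\sigma_\xi)$ with an unknown sign $s$, and let $\rho_1=\delta_{x_0}$. Lemma A.2 applies for every $\xi$ and $s$, and $\rho$ depends on neither.

Since $h\ge0$ on the support of every contrast, $Q^\pi$ also has the form $c+ah$. The Bellman equation gives

$$V^\pi=\frac12+\frac{\rho(h)}{1-\gamma}=c'+\frac{s\,\epsilon^{E+\delta}}{4(1-\gamma)}.$$

The constant $c'$ does not depend on $\xi$ or $s$, because exactly one bump in each pair is planted. So an $\epsilon$-accurate estimate determines $s$.

The likelihood involves $(\xi,s)$ in only two ways. A transition from $x_{j,\pm}$ depends on $\xi_j$, and a transition from $x_0$ to $x_{j,\pm}$ depends on $s\xi_j$. If no index occurs in both ways, averaging over $\xi$ removes the dependence on $s$.

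Since $P(\cdot|x,a)\le2\rho$, the probability that some index occurs in both ways is $O(n^2/m)$. For $n=o(\sqrt m)$, every learner therefore fails with probability at least $1/2-o(1)$. As $u$ is arbitrary, this proves (i) for OPE.

### Step 3: The upper bound

Run Algorithm 1 with $\varphi(u)=\alpha u$ in (A.5), and drop the $C^1$ requirement in $\mathcal W$. For each coordinate $f=Q_{k-1}(\cdot,a)$, use the levels $g_j(\cdot,a)=f_j-f_{j-1}$. Use the labels $\gamma\sum_a\pi(a|x_i')\bar g_j(x_i',a)$, and return $\mathbb E_{\rho,\pi}Q_K$.

Each $g_j/\eta_j$ is a bounded polynomial on every cube of side $\ell=2^{-j}=\epsilon^u$. So parts (c) and (d) of the proof of Lemma A.5 apply with $m_0=\ell^{-d}$ and no steep patches. They give the conclusion of that lemma provided

$$(d/2-\alpha)u\le\nu/2-4\delta\quad\text{for }0\le u\le(1+3\delta)/\alpha.$$

This holds for small $\delta$ when $\nu>\max\{0,d/\alpha-2\}$.

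Now $R_j=\epsilon^{-\delta}$, so every iterate has Besov norm $\lessapprox\epsilon^{-\delta}$. This keeps the iterates in $\mathcal W$. It also makes them Hölder of order $\min\{\alpha,1\}/2$ with constant $\lessapprox\epsilon^{-\delta}$, so the smoothing error is $O(\epsilon^2)$. The rest of Step 6 in Appendix A holds with $T^\pi$ in place of $T^*$, and it gives the exponent $2+d/\alpha+O(\delta)$. ∎

## C Technical Lemmas

**Lemma C.1 (Suzuki, 2019, Lemma 3).** Consider ReLU networks on $[0,1]^d$ of depth $L$ and width $W$, with at most $S$ nonzero parameters bounded by $B\ge1$. Their uniform $\xi$-covering number is at most $\exp(O(SL\log(LBW/\xi)))$. In particular, for every constant $c$, the classes $\mathcal F_N$ and $\mathcal V$ have $\epsilon^c$-nets of logarithmic size $O(N\log^2N)$.

**Lemma C.2 (Classical approximation facts).** Let $p=\infty$.

- (Whitney) On a cube of side $\ell$, every $f$ is uniformly within $C\|f\|_B\ell^\alpha$ of a polynomial.
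- (Markov) On such a cube, every polynomial satisfies $|\nabla\mathsf p|\le C\ell^{-1}\sup|\mathsf p|$.
- (Kolmogorov–Tikhomirov) For $\xi\lesssim R$, the ball $\{\|f\|_B\le R\}$ has uniform $\xi$-entropy $O((R/\xi)^{d/\alpha})$.

**Lemma C.3 (Error propagation; Munos and Szepesvári, 2008; Chen and Jiang, 2019).** Suppose Assumption 5.1 holds, $Q_0=0$, and $\|Q_k-TQ_{k-1}\|_\mu\le\xi$ for $k\le K$. If $T=T^*$, the greedy policy of $Q_K$ has error $O(\xi+\gamma^K)$. If $T=T^\pi$, so does the estimate $\mathbb E_{\rho,\pi}Q_K$.

*Proof.* Let $e_k$ be the supremum, over admissible laws, of the $L^2$ distance from $Q_k$ to the fixed point of $T$. An admissible law followed by one more step of any policy is admissible, so $e_k\le\sqrt\kappa\,\xi+\gamma e_{k-1}$. The OPE error is at most $e_K$. By the performance difference identity, the OPL error is at most $2e_K/(1-\gamma)$. ∎

**Lemma C.4 (Closure on the convex hull).** Let Assumption 5.2 hold for $T^*$, and let $c$ be any constant. For $g\in\operatorname{conv}\mathcal G$ and each action, $\gamma P\bar g$ is uniformly within $\epsilon^c$ of a function of Besov norm at most $2$. Under closure for $T^\pi$, the same holds for $\gamma P\sum_a\pi(a|\cdot)\bar g_a$ with $g_{\pm1}\in\operatorname{conv}\mathcal G$.

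*Proof.* Let $W\asymp\epsilon^{-\delta}$ be a power of two. Call a network *cheap* if it has bounded depth and $O(W)$ nonzero parameters, each of size $\epsilon^{-O(1)}$. A bounded number of sums and compositions preserves cheapness. Let $c'$ be any constant.

*Products.* Petersen and Voigtlaender (2018, Lemma A.3) show the following. For each $s>0$, multiplication on $[-1,1]^2$ is approximated uniformly within $\xi$ by a network whose depth depends only on $s$, with $O(\xi^{-s})$ nonzero parameters of size $\xi^{-O(1)}$. After rescaling, a cheap network multiplies numbers of size $\epsilon^{-O(1)}$ within $\epsilon^{c'}$.

*Floors and blocks.* One base-$W$ digit is extracted by $W$ steep ramps. A bounded number of such layers, with a smaller base in the last, computes $\lfloor x/t\rfloor$ exactly outside a set of measure $\epsilon^{c'}$. A bounded number of comparisons of integers then gives $\mathbf 1_U$.

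*Cosines.* On an interval of length $\epsilon^{-O(1)}$, the map $z\mapsto\operatorname{dist}(z,2\pi\mathbb Z)$ is a composition of boundedly many zigzags with $W$ pieces. On $[0,\pi]$, gluing Taylor polynomials with $W+1$ hat functions approximates the cosine within $O(W^{-J})$, for any fixed $J$. This approximant has the form $\sum_{i<J}z^i\lambda_i(z)$, where each $\lambda_i$ is piecewise linear with $W$ pieces. So it needs only boundedly many products.

After clipping to $[-1,1]$, every atom therefore has a cheap $L^1$ approximation of any prescribed polynomial accuracy. Let $g\in\mathcal G$. Add the approximations of its atoms and clip again. This gives a network $f$ of bounded depth, with $O(MW)=o(N)$ nonzero parameters, such that $|f|\le1$ and $\|f-g\|_1\le\zeta^d\epsilon^c$. Hence $\|\bar f-\bar g\|_\infty\le\epsilon^c$.

Each network $x\mapsto f((1-\zeta)x+\zeta y)$ obeys the same bounds on depth and size. By positive homogeneity, we may scale all its parameters down to at most $1$ and restore the output with boundedly many layers of weight at most $N^b$. Padding with identity layers then places it in $\mathcal F_N$. So $\bar f$ is an average of members of $\mathcal F_N$.

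For $f'\in\mathcal F_N$, the function $\gamma Pf'=T^*(f',f')-T^*(0,0)$ has Besov norm at most $2$. Averaging proves the claim for $T^*$. For $T^\pi$, average $T^\pi(f'_{+1},f'_{-1})-T^\pi(0,0)$ over pairs in the same way. ∎
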